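# Line Searches with Bounded Climb Cannot Match Cubic Regularization for Box Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubic regularization reduces the projected gradient on a box to $\varepsilon$ in $O(\Delta\varepsilon^{-3/2})$ steps, where $\Delta$ is the initial optimality gap. We ask whether line searches can do the same when their directions are chosen with full knowledge of the objective. We construct objectives with bounded, Lipschitz continuous Hessian, in dimension $O(\varepsilon^{-2/3})$, on which every feasible polygonal path to such a point needs $\Omega(\Delta\varepsilon^{-5/3})$ segments, provided that the objective climbs along it by at most a fixed multiple of $\Delta$ in total. This covers monotone line searches and steps that satisfy both an Armijo test and a cubic decrease test. For concave quadratics with bounded Hessian on boxes of unrestricted dimension, we determine the exact order. The shortest path along descent directions has $\Theta((\Delta/\varepsilon^2)^{2/3})$ steps in the worst case, and no acceptance rule avoids the lower bound.

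## 1. Introduction

We consider the problem
$$\min f(y)\quad\text{s.t.}\quad y\in\Omega=\{y: l\le y\le u\},\tag{1}$$
where the bounds are finite and $f$ has a Lipschitz continuous Hessian. Criticality is measured by the projected gradient $\kappa(y)=\|y-P_\Omega(y-\nabla f(y))\|$.

He, Wang, and Zhu [1] propose to solve a box constrained cubic subproblem once and then backtrack along its solution under a filter rule, so as to avoid solving it again. This raises a question. *Can a line search on a box retain the $\varepsilon^{-3/2}$ complexity of cubic regularization?* We give two negative answers, both for dimensions that grow as $\varepsilon\to0$.

- Paths along which $f$ climbs by $O(\Delta)$ in total may need $\Omega(\Delta\varepsilon^{-5/3})$ steps (Theorem 1). Without bounds, $O(\Delta\varepsilon^{-3/2})$ steps with no climb always suffice.
- On concave quadratics, the best choice of descent directions needs $\Theta((\Delta/\varepsilon^2)^{2/3})$ steps in the worst case (Theorem 2). One unrestricted step would suffice.

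Section 2 reviews related work, and Section 3 defines the paths. The two theorems are proved in Sections 4 and 5, and Section 6 states what remains open.

## 2. Literature Review

The $O(\varepsilon^{-3/2})$ bound for cubic regularization is due to Nesterov and Polyak [2]. Cartis et al. extended it to adaptive methods [3] and to convex constraints [4]. The analysis in [4] already recognizes that a constrained step need not be a descent direction, and it works with a bounded number of successive line minimizations of the model.

Royer and Wright [5] attain the same order by line searches in the unconstrained case. Xie and Wright [6] attain it under bounds for a scaled stopping test. Their test allows partial derivatives as low as $-\varepsilon^{3/4}$ at a lower bound, so it does not give $\kappa=O(\varepsilon)$. Birgin et al. [7] use line searches within faces and cubic steps to leave them, with a bound that contains the dimension as a factor.

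Hamaguchi et al. [8] prove $\Omega(\varepsilon^{-2})$ lower bounds for deterministic methods that must learn either the objective from a first-order oracle or the feasible set from projections. With second derivatives, their optimal number of objective evaluations is $\Theta(\varepsilon^{-3/2})$. Our lower bounds hold even when the whole problem is known, and Theorem 1 exceeds that order.

The closest result of this kind is by Jarre [9], from whom we take the idea of counting the segments of all descent paths. His count is exponential in the dimension for an unconstrained quartic. However, the gradient is very small along the path, so the example is consistent with $O(\varepsilon^{-3/2})$; see [10]. Bach et al. [11] give an exponential bound for all pivot rules of the active-set method in convex quadratic maximization. That method follows the edges of a specially constructed polytope, whereas we allow arbitrary directions in a box.

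To our knowledge, neither a direction-independent exponent above $3/2$ for (1) with Lipschitz Hessian nor the sharp exponent $4/3$ was previously known.

### 2.1. Notations

- $\|\cdot\|$ is the Euclidean norm or its induced operator norm.
- Superscripts number iterates, and subscripts number components.
- $r_j(y)$ is the distance from $y_j$ to the bound toward which $-\partial_jf(y)$ points, with $r_j=0$ if $\partial_jf(y)=0$.

Thus
$$\kappa(y)^2=\sum_j\min\{|\partial_jf(y)|,\,r_j(y)\}^2.\tag{2}$$

## 3. Development of the Path Model

**Definition 1.** The class $\mathcal P(\Delta)$ consists of problems (1), in any dimension, with a starting point $y^0\in\Omega$ such that $f(y^0)-\min_\Omega f\le\Delta$. On $\Omega$, we require that $\|\nabla^2f\|\le1$ and that $\nabla^2f$ be 1-Lipschitz.

**Definition 2.** A *path* with $N$ steps is a polygon with vertices $y^0,\dots,y^N\in\Omega$. It is an *$\varepsilon$-path* if it begins at the starting point and $\kappa(y^N)\le\varepsilon$. With $d^k=y^{k+1}-y^k$, its *climb* is
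$$\sum_{k<N}\int_0^1\max\{0,\nabla f(y^k+\alpha d^k)^Td^k\}\,d\alpha .$$
It *uses descent directions* if $\nabla f(y^k)^Td^k\le0$ for all $k$.

The total variation of $f$ along a path equals twice the climb plus $f(y^0)-f(y^N)$.

Our benchmark is the iteration $y\mapsto y+d$, where $g=\nabla f(y)$ and $d$ is a global solution of
$$\min\ \varphi(d)=g^Td+\tfrac12d^T\nabla^2f(y)d+\tfrac13\|d\|^3\quad\text{s.t.}\quad y+d\in\Omega.\tag{3}$$
The step count in the following lemma is the standard one [2, 4].

**Lemma 1.** *On $\mathcal P(\Delta)$, this iteration gives an $\varepsilon$-path with at most $1+12\Delta\varepsilon^{-3/2}$ steps. Each step has climb at most $\frac12\max\{0,g^Td\}$. If $\Omega$ is replaced by the whole space, the same count holds with zero climb.*

*Proof.* Since $\varphi(d)\le0$, Taylor's theorem gives $f(y)-f(y+d)\ge\|d\|^3/6$. Optimality gives $y+d=P_\Omega(y+d-\nabla\varphi(d))$, so
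$$\kappa(y+d)\le\|\nabla f(y+d)-\nabla\varphi(d)\|\le\tfrac32\|d\|^2.$$
These two inequalities give the count.

The derivative of $\varphi(\alpha d)$ is convex in $\alpha\in[0,1]$, equals $g^Td$ at $0$, and is nonpositive at $1$. Hence
$$\tfrac{d}{d\alpha}f(y+\alpha d)\le\tfrac{d}{d\alpha}\varphi(\alpha d)\le(1-\alpha)g^Td.$$
Without bounds, $\varphi(d)\le\varphi(-d)$ gives $g^Td\le0$. ∎

**Lemma 2.** *Suppose that every step $d$ of a path for a problem in $\mathcal P(\Delta)$ satisfies*
$$f(y)-f(y+d)\ge\max\{c_1|\nabla f(y)^Td|,\ c_2\|d\|^3\},\tag{4}$$
*where $c_1,c_2>0$. If the path begins at $y^0$, its climb is at most $(1/c_1+1/(6c_2))\Delta$.*

*Proof.* Put $\phi(\alpha)=f(y+\alpha d)$ and $D=\phi(0)-\phi(1)$. Taylor's theorem gives $\frac12|\phi''(0)|\le D+|\phi'(0)|+\|d\|^3/6$. Therefore
$$\int_0^1|\phi'|\le|\phi'(0)|+\tfrac12|\phi''(0)|+\tfrac16\|d\|^3\le D+2|\phi'(0)|+\tfrac13\|d\|^3.$$
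The climb of the step is thus at most $|\phi'(0)|+\|d\|^3/6$. Apply (4) and sum over the steps. ∎

*Remark 1.* The filter tests of [1] enforce neither bounded climb nor descent directions, so our theorems cover only those runs of that algorithm that have the respective property. However, if $\nabla f(y)^Td>0$, all sufficiently short steps along $d$ increase $f$, and backtracking is no longer guaranteed to find a decrease.

## 4. Global Complexity Analysis

We first build a concave quadratic in which a front must travel along a chain of variables. We then use an additional variable to make the front travel many times.

### 4.1. A Travelling Front

Let $m\ge4$ be an integer and $n=m^2$. Extend $x\in[0,1]^n$ by $x_j=1$ for $j\le0$ and $x_j=0$ for $j>n$. Define
$$a_i=\frac1m\sum_{j=i-m+1}^{i}x_j,\qquad U(x)=\frac m2\sum_{i=1}^{n+m-1}a_i(1-a_i),\qquad s(x)=\frac1n\sum_{j=1}^nx_j.$$
The function $U$ is the energy of a chain with a long-range interaction of Kac type [12].

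For a direction $d$, let $\bar d_i$ be the same averages with $d$ extended by zero, and define a seminorm by
$$|d|^2=-d^T\nabla^2U\,d=m\|\bar d\|^2\le m\|d\|^2.$$
Differentiation gives
$$\partial_jU=\frac m2-\sum_{i=j}^{j+m-1}a_i=\frac12-x_j+\sum_{r=1}^{m-1}\Big(1-\frac rm\Big)(1-x_{j-r}-x_{j+r}).\tag{5}$$
We have $|\partial_jU|\le m/2$, $0\le U\le m^3/4$, and $U(0)=(n-1)/12$. Consequently,
$$U(x)\le n/3\quad\text{if all }x_j\le1/(2m).\tag{6}$$

**Lemma 3.** *Let $\lambda\in[0,1]$, $b\in\mathbb R$, and $x\in[0,1]^n$. Suppose that, for every $j$,*
$$\lambda\partial_jU-b\le-1\ \Rightarrow\ x_j\ge1-\tfrac1{2m},\qquad \lambda\partial_jU-b\ge1\ \Rightarrow\ x_j\le\tfrac1{2m}.\tag{7}$$
*If $b\ge2$, then all $x_j\ge1-1/(2m)$. If $b\le-2$, then all $x_j\le1/(2m)$.*

*Proof.* Let $b\ge2$, and suppose that the claim holds for the indices below $j$. By (5),
$$\partial_jU\le\tfrac12+\sum_{r=1}^{m-1}(1-x_{j-r})\le1,$$
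so (7) gives the claim for $j$. For $b\le-2$, use downward induction and $\partial_jU\ge-\frac12-\sum_{r=1}^{m-1}x_{j+r}\ge-1$. ∎

**Lemma 4.** *Let $B>0$ and $m\ge16B$. Suppose that a polygon with edges $d^1,\dots,d^N$ lies in $\{x\in[0,1]^n:U\le Bn\}$ and runs from $s\le1/4$ to $s\ge3/4$. Then*
$$N\sum_k|d^k|^2\ge\frac{n^2}{288B}.$$

*Proof.* Put $\Psi=\sum_i(3a_i^2-2a_i^3)$. On the polygon, $\sum_ia_i(1-a_i)\le2Bm$. Since $3a^2-2a^3-a=a(1-a)(2a-1)$ and $\sum_ia_i=ns+(m-1)/2$, we have
$$|\Psi-ns-(m-1)/2|\le2Bm.$$
Thus $\Psi$ increases by at least $n/2-4Bm\ge n/4$ along the polygon.

On the other hand, $a_i(1-a_i)\le1/4$ gives
$$|\nabla\Psi^Td|=\Big|\sum_i6a_i(1-a_i)\bar d_i\Big|\le6\sqrt{Bm/2}\,\|\bar d\|=3\sqrt{2B}\,|d|.$$
Hence $\sum_k|d^k|\ge n/(12\sqrt{2B})$. The Cauchy–Schwarz inequality completes the proof. ∎

### 4.2. Repeating the Front

The additional variable $t$ will be held back by a hill until the front has moved. A path could use the convex foot of an ordinary hill to cancel the concavity of $U$. We prevent this with a ramp, derived from the Cantor function, that has affine pieces at every relevant scale.

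Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\le2$.

**Lemma 5.** *There is a nondecreasing $C^\infty$ function $R$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with the following properties.*

*(i) $R'\le3/2$, $|R''|\le Cm$, and $|R'''|\le Cm^3$, where $C$ is an absolute constant.*

*(ii) Every closed interval of length $\ell\in[2/n,6]$ contains an interval of length at least $\ell/18$ on which all integer translates of $R''$ vanish.*

*Proof.* Let $\chi_0=\chi$ and $\chi_{p+1}(t)=\frac12\chi_p(3t)+\frac12\chi_p(3t-2)$. Let $\mathcal K_p$ be stage $p$ of the middle-thirds construction, with $\mathcal K_0=[0,1]$. By induction, $\chi_p$ is nondecreasing, $\chi_p'$ is supported in $\mathcal K_p$, and
$$|\chi_p'|\le2(3/2)^p,\qquad|\chi_p''|\le(9/2)^p\max|\chi''|.$$
Choose $p$ with $n\le3^p<3n$, and set
$$R(0)=0,\qquad R'(t)=\tfrac32\big(\chi_p(3t)-\chi_p(3t-2)\big).$$
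Then $R'$ is nonnegative, is supported in $[0,1]$, and has integral $1$. Property (i) follows from $3/2<3^{1/2}$ and $9/2<3^{3/2}$.

For (ii), take the least $j\ge0$ with $2\cdot3^{-j}\le\ell$. Then $j\le p$ and $\ell\le6\cdot3^{-j}$. The given interval contains $[i3^{-j},(i+1)3^{-j}]$ for some integer $i$. The open middle third of this interval misses $\mathcal K_{j+1}+\mathbb Z$, while $R''$ is supported in $\mathcal K_{p+1}\subseteq\mathcal K_{j+1}$. ∎

Fix $\Lambda\ge0$ and put $B=84+400\Lambda$. Define smooth functions of period $8$ by the following formulas on $[0,8]$:
$$\begin{aligned}\lambda(t)&=\chi(t)-\chi(t-7),& b(t)&=-2+4\chi(t-2)-4\chi(t-5),\\ W_1(t)&=3B\,[R(t-1)-R(t-3)],& W_2(t)&=3B\,[R(t-4)-R(t-6)].\end{aligned}$$
Let $\beta(s)=\frac12\chi(8s-1)+\frac12\chi(8s-6)$. It equals $0$ for $s\le1/8$, equals $1/2$ on $[1/4,3/4]$, and equals $1$ for $s\ge7/8$. With $s=s(x)$, set
$$\Phi(t,x)=-10t-b(t)s+\beta(s)W_1(t)+(1-\beta(s))W_2(t)+\lambda(t)\frac{U(x)}n.\tag{8}$$
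The hill $W_1$ forces $s$ to be small, and $W_2$ forces it to be large. The factor $\lambda$ switches $U$ off once per period, so that a path cannot carry spare height into later periods.

For an integer $K\ge1$, define
$$F(t,z)=m^{-3}\Phi(t,nz)\quad\text{on}\quad\Omega=[-1,8K+1]\times[0,1/n]^n.$$
We write $\kappa_F$ for the projected gradient measure of $F$.

**Lemma 6.** *The second and third derivatives of $F$ are bounded in norm on $\Omega$ by a constant $C_1\ge1$ that depends only on $\Lambda$. If $\kappa_F(t,z)\le m^{-3}/2$, then $t\ge8K$.*

*Proof.* Let $\psi(t,s)$ be the sum of the first four terms of (8). By Lemma 5(i), $|\partial_t^i\partial_s^j\psi|=O(Bm^i)$ for $2\le i+j\le3$. The function $s=\sum_jz_j$ is linear in $z$, with gradient norm $m$. Hence the second and third derivatives of $m^{-3}\psi$ are $O(B)$.

The remaining term of $F$ is $\lambda(t)V(z)$, where $V(z)=m^{-5}U(nz)$ is quadratic. The bounds in Section 4.1 give $|V|,\|\nabla V\|,\|\nabla^2V\|\le1$. This proves the first claim.

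For the second claim, note that
$$\partial_{z_j}F=m^{-3}(\lambda\partial_jU-\tilde b),\qquad\tilde b=b-\beta'(s)(W_1-W_2).$$
By (2), the hypothesis implies (7) at $x=nz$, with $\tilde b$ in place of $b$. We now examine
$$\partial_t\Phi=-10-b's+\beta W_1'+(1-\beta)W_2'+\lambda'U/n$$
according to the value of $t$ modulo $8$.

- On $[0,2]$, we have $b=-2$ and $W_2=0$, so $\tilde b\le-2$. Lemma 3 and (6) give $\beta=0$ and $U\le n/3$. Thus $\partial_t\Phi\le-9$.
- On $[4,5]$, we have $b=2$ and $W_1=0$, so $\tilde b\ge2$. Lemma 3 gives $\beta=1$. Thus $\partial_t\Phi=-10$.
- Elsewhere, $W_1',W_2',\lambda'\le0$ and $|b'|\le8$. Thus $\partial_t\Phi\le-2$.

In every case $\partial_tF\le-2m^{-3}$, so (2) forces $8K+1-t\le m^{-3}/2$. ∎

**Lemma 7.** *Let $m$ be sufficiently large in terms of $\Lambda$, and let $i$ be an integer. Suppose that a path in $\Omega$ runs from $t=8i$ to $t=8i+8$, stays in $t\le8i+8$, and has climb at most $400\Lambda$ with respect to $\Phi$. Then it has at least $10^{-6}n/B^2$ steps.*

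*Proof.* We use the coordinates $(t,x)$. Shifting $t$ by $8i$ changes $\Phi$ by a constant, so we may take $i=0$.

At $t=0$ and $t=8$, we have $\Phi=-10t+2s$. The path therefore begins with $\Phi\le2$ and ends with $\Phi\ge-80$. It follows that $\Phi\le2+400\Lambda$ throughout, and that the total variation of $\Phi$ is at most $82+800\Lambda\le2B$. Since $t\le8$ and $bs\le2$, (8) gives
$$\beta W_1+(1-\beta)W_2+\lambda U/n\le B\tag{9}$$
on the whole path. All three terms on the left are nonnegative.

Since $W_1(3)=W_2(5)=3B$, (9) forces $s<1/4$ whenever $t=3$, and $s>3/4$ whenever $t=5$. Take the part of the path between its first visit to $t=5$ and its last earlier visit to $t=3$. In the same way, extract from this part a subpath that runs from $s=1/4$ to $s=3/4$ within that range. On this subpath,
$$\Phi=-10t-2s+\tfrac12(W_1+W_2)(t)+U/n,\qquad U\le Bn.$$

Consider an edge of the subpath with increment $(h,d)$, parametrized by $\alpha\in[0,1]$. Let $v$ be the variation of $\Phi$ on it. We have $|h|\le2$ and
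$$\frac{d^2\Phi}{d\alpha^2}=\tfrac12(W_1+W_2)''h^2-\frac{|d|^2}n.\tag{10}$$
If $\phi''\le-c<0$ on an interval of length $\ell$, then $|\phi'(\alpha)|\ge c|\alpha-\alpha_0|$ there for some $\alpha_0$. The variation of $\phi$ is then at least $c\ell^2/4$. We apply this in two cases.

- If $|h|\ge2/n$, Lemma 5(ii) makes the first term of (10) vanish on an $\alpha$-interval of length $1/18$. Hence $v\ge|d|^2/(1296n)$.
- If $|h|<2/n$, the first term is $O(Bm/n^2)$, which is at most $1/n$ for large $m$. Hence $v\ge(|d|^2-1)/(4n)$.

In both cases $|d|^2\le1296nv+1$. If the subpath has $N'$ edges, summation and Lemma 4 give
$$N'(2592Bn+N')\ge n^2/(288B).$$
Thus either $N'\ge n$ or $N'\ge n/(288\cdot2593B^2)$. ∎

**Theorem 1.** *For every $\Lambda\ge0$ there are $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\Delta\ge1600\varepsilon$. Then there is a problem in $\mathcal P(\Delta)$, with at most $1+\varepsilon^{-2/3}$ variables and an interior starting point, on which every $\varepsilon$-path with climb at most $\Lambda\Delta$ has at least*
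$$c\,\Delta\,\varepsilon^{-5/3}$$
*steps.*

*Proof.* Take $f=F/C_1$, with
$$m=\lfloor(2C_1\varepsilon)^{-1/3}\rfloor,\qquad K=\lfloor C_1m^3\Delta/100\rfloor.$$
For small $\varepsilon_0$, Lemma 7 applies and $C_1m^3\ge1/(16\varepsilon)$. Hence $K\ge1$ and
$$K\ge C_1m^3\Delta/200\ge\Delta/(3200\varepsilon).$$
Start at $t=0$, with $z$ at the center of its box. The initial gap of $\Phi$ is at most $80K+14\le100K$. With Lemma 6, this shows that the problem belongs to $\mathcal P(\Delta)$.

At the end of an $\varepsilon$-path, (2) gives $\kappa_F\le C_1\varepsilon\le m^{-3}/2$, so $t\ge8K$. Cut the path at its first visits to $t=8,16,\dots,8K$, and discard what follows. This gives $K$ pieces and adds at most $K$ steps.

The total climb with respect to $\Phi$ is at most $C_1m^3\Lambda\Delta\le200\Lambda K$. At least $K/2$ pieces therefore have climb at most $400\Lambda$. By Lemma 7,
$$N\ge K\Big(\frac{n}{2\cdot10^6B^2}-1\Big).$$
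Since $n\ge\frac14(2C_1\varepsilon)^{-2/3}$, the claim follows for sufficiently small $\varepsilon_0$. ∎

**Corollary 1.** *Every feasible method whose steps satisfy (4) with fixed $c_1,c_2$, or whose steps have zero climb, needs $\Omega(\Delta\varepsilon^{-5/3})$ steps in the worst case on $\mathcal P(\Delta)$ as $\varepsilon\to0$. Moreover, for small $\varepsilon$, the iteration (3) on the problem of Theorem 1 must use ascent directions, with*
$$\sum_k\max\{0,\nabla f(y^k)^Td^k\}>2\Lambda\Delta.$$

*Proof.* The first claim follows from Lemma 2 and Theorem 1. If the second failed, Lemma 1 would give an $\varepsilon$-path with climb at most $\Lambda\Delta$ and at most $1+12\Delta\varepsilon^{-3/2}$ steps, contradicting Theorem 1. ∎

*Remark 2.* For a given $\Lambda$, the problem does not depend on the method. The bound therefore applies equally to methods that use exact derivatives, interpolation models, or random models.

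## 5. Properties of the Concave Quadratic Case

Let $f$ now be a concave quadratic in $\mathcal P(\Delta)$. Translate so that $y^0=0$, and put
$$G=f(0)-f,\qquad Q=\nabla^2G,\qquad|d|_Q=(d^TQd)^{1/2}\le\|d\|.$$
To construct a short path, we run an auxiliary sequence $z$ ahead of it. The path follows a coarse version of this sequence, pulled back toward $0$.

Fix $\delta>0$ and $\tau=2\delta/\varepsilon^2$. For $z\in\Omega$ with $\kappa(z)>\varepsilon$, put $g=\nabla G(z)$ and $v_j=\operatorname{sign}(g_j)r_j(z)$. Let $Z_\alpha$ be the box with opposite corners $z$ and $z+\alpha v$. The *successor* of $z$ is defined as follows.

- *Long move.* If $\max_{Z_1}G\ge G(z)+\delta$, choose $\alpha\in(0,1]$ with $\max_{Z_\alpha}G=G(z)+\delta$ and move to a maximizer.
- *Short move.* Otherwise, add $v_j$ to $z_j$ for each $j$ in $S=\{j:r_j\le\tau|g_j|\}$.

We call the increase of $G$ the *gain*.

**Lemma 8.** *Each move has gain between $\min\{\delta,\varepsilon^2/2\}$ and $\delta$. If consecutive moves lead from $z$ to $z'$ with total gain $\gamma$, then*
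$$|z'-z|_Q\le\gamma\sqrt{2/\delta}+2\sqrt{\tau\gamma}.$$

*Proof.* A long move $d$ has gain $\delta$. For any diagonal $\Theta$ with entries in $[0,1]$, we have $z+\Theta d\in Z_\alpha$ and $g^T\Theta d\ge0$. Hence
$$|\Theta d|_Q^2\le2\delta.\tag{11}$$

A short move $d$ stays in $Z_1$, so its gain is less than $\delta$. Also, $\sum_j|g_j|r_j\le G(z+v)-G(z)<\delta$, which gives $\sum_{j\notin S}g_j^2\le\delta/\tau=\varepsilon^2/2$. By (2) and the definition of $S$, the gain is at least
$$\sum_{j\in S}|g_j|r_j\ge\max\{\varepsilon^2/2,\ \|d\|^2/\tau\}.\tag{12}$$

Now consider the moves from $z$ to $z'$. Let $\rho_j$ be the largest distance that coordinate $j$ travels in a single short move, or $0$ if there is none. By (12), $\|\rho\|^2\le\tau\gamma$.

Shrink each interval $[l_j,u_j]$ at both ends by $\min\{\rho_j,(u_j-l_j)/2\}$, and let $\pi$ be the projection onto the resulting box. This projection displaces each point of $\Omega$ by at most $\|\rho\|$.

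Every coordinate changed by a short move ends at a bound and starts within $\rho_j$ of it. Short moves therefore leave the projection unchanged. A long move $d$ changes the projection by a vector $\Theta d$ as in (11), and there are at most $\gamma/\delta$ long moves. Thus $|z'-z|_Q\le(\gamma/\delta)\sqrt{2\delta}+2\|\rho\|$. ∎

**Lemma 9.** *Let $E>0$ and $J\ge20$. Suppose that $z,z'\in\Omega$ satisfy*
$$G(z')\ge3E,\qquad|z'-z|_Q\le\sqrt{8E}/J,\qquad|G(z')-G(z)|\le5E/J.$$
*Let $y=\theta z$, with $0<\theta\le1$ and $E\le G(y)\le2E$. Then there is $y'=\theta'z'$, with $0<\theta'<1$, such that*
$$\nabla G(y)^T(y'-y)>0,\qquad 0<G(y')-G(y)<400E/J^2.$$

*Proof.* Put $p=\nabla G(y)$ and $A=p^Ty=G(y)+\frac12|y|_Q^2$. Then
$$E\le A,\qquad\sqrt{2E}\,|y|_Q\le A,\qquad|y|_Q^2\le2A.\tag{13}$$
Let $e=z'-z$ and $w=\theta e$. Since $p=\nabla G(z)-(1-\theta)Qz$,
$$p^Tw=\theta\big(G(z')-G(z)-\tfrac12|e|_Q^2\big)-(1-\theta)y^TQe.$$
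Consequently,
$$|p^Tw|+E/J^2\le\big(6E+\sqrt{8E}\,|y|_Q\big)/J\le8A/J.\tag{14}$$

Define
$$\eta=\frac{E/J^2-p^Tw}{A+p^Tw},\qquad y'=(1+\eta)(y+w)=(1+\eta)\theta z'.$$
The denominator is at least $A/2$, and $p^T(y'-y)=E/J^2$. By (13) and (14), $|\eta|\le16/J<1$ and $|\eta|\,|y|_Q\le20\sqrt E/J$. Since $y'-y=\eta y+(1+\eta)w$, we obtain $|y'-y|_Q\le26\sqrt E/J$. Therefore
$$0<G(y')-G(y)=E/J^2+\tfrac12|y'-y|_Q^2<400E/J^2.$$
Finally, $\theta'=(1+\eta)\theta$ is positive, and $0<G(y')<3E\le G(z')$. Convexity of $G$ and $G(0)=0$ then force $\theta'<1$. ∎

### 5.1. Initialization Step

If $\kappa(0)\le\varepsilon$, stop. Otherwise, let $z$ be the vector $v$ computed at $0$, and set $y=0$ and $E=\varepsilon^2/4$.

### 5.2. Main Step

*Step 1.* Move $y$ outward along the segment $[0,z]$ to the point where $G=E$, unless it is already there. Set
$$M=\max\{4,(E/\varepsilon^2)^{1/3}\},\qquad\delta=E/M^2,\qquad J=\lceil6800M\rceil.$$

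*Step 2.* While $G(z)<8E$ and $\kappa(z)>\varepsilon$, replace $z$ by its successor.

*Step 3.* Split these moves into consecutive groups, closing a group as soon as its gain reaches $E/(4M)$. The last group may have smaller gain. Replace each group by its chord, and cut each chord into $J$ equal pieces. Update $y$ by Lemma 9 once for each piece.

*Step 4.* If $\kappa(z)\le\varepsilon$, move $y$ to $z$ and stop. Otherwise, double $E$ and return to Step 1.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold whenever $\varepsilon>0$ and $\Delta\ge2\cdot10^6\varepsilon^2$.*

*(i) Every concave quadratic problem in $\mathcal P(\Delta)$ has an $\varepsilon$-path that uses strict descent directions and has at most $C(\Delta/\varepsilon^2)^{2/3}$ steps.*

*(ii) There is a concave quadratic problem in $\mathcal P(\Delta)$, with at most $(\Delta/\varepsilon^2)^{2/3}$ variables and an interior starting point, on which every $\varepsilon$-path that uses descent directions has at least $c(\Delta/\varepsilon^2)^{2/3}$ steps.*

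*Proof.* (i) We show that on each entry to Step 1,
$$y\in[0,z],\qquad G(y)\le E,\qquad G(z)\ge4E.\tag{15}$$
Initially this holds because $G(v)\ge\sum_j|g_j|r_j\ge\kappa(0)^2$.

Assume (15). By Lemma 8, Step 2 terminates with total gain at most $4E+\delta$. Since $\delta\le E/(4M)$, there are at most $16M+2\le17M$ groups, and each has gain $\gamma\le E/(2M)$. Also $\tau\le2M$, so Lemma 8 bounds each chord $e$ by
$$|e|_Q\le\sqrt{E/2}+2\sqrt E\le\sqrt{8E}.$$
On this chord, $G\ge4E-|e|_Q^2/8\ge3E$. The derivative of $G$ along it is $\gamma+(\alpha-\frac12)|e|_Q^2$, whose absolute value is at most $5E$. Each piece therefore satisfies the hypotheses on $z,z'$ in Lemma 9.

The at most $17MJ$ updates increase $G(y)$ by at most $6800ME/J\le E$ in total. Thus $G(y)$ remains in $[E,2E]$, all the updates are valid, and (15) holds again after $E$ is doubled.

All iterates are feasible by convexity of $\Omega$. The updates in Step 3 are strict descent steps for $f$ by Lemma 9. So are the outward moves: at $y=0$ we have $g^Tv>0$, and afterwards $\nabla G(y)^Ty\ge G(y)>0$.

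One pass through the Main Step takes $O(M^2)=O((E/\varepsilon^2)^{2/3})$ steps. The values of $E$ double, and $4E\le G(z)\le\Delta$. The construction therefore stops, and summing the geometric series proves (i).

(ii) Take $m=\lfloor(\Delta/(12\varepsilon^2))^{1/3}\rfloor\ge48$ and $n=m^2$. Define
$$q(x)=U(x)-2ns(x),\qquad f(y)=4m\varepsilon^2\,q\big(y/(2m\varepsilon)\big)\quad\text{on }[0,2m\varepsilon]^n.$$
Then $-I\preceq\nabla^2f\preceq0$. Start where all $x_j=1/(2m)$. There $q\le n$ by (6), and $q\ge-2n$ everywhere. The initial gap of $f$ is thus at most $12m^3\varepsilon^2\le\Delta$.

Since $\partial_jf=2\varepsilon(\partial_jU-2)$, the condition $\kappa\le\varepsilon$ implies (7) with $\lambda=1$ and $b=2$. By Lemma 3, every $\varepsilon$-path ends with $s\ge3/4$.

Along a step $d$ in the $x$ variables with $\nabla q^Td\le0$, the function $q$ is nonincreasing and falls by at least $|d|^2/2$. Hence $\sum_k|d^k|^2\le6n$, and $U=q+2ns\le3n$ on the whole path. Lemma 4 with $B=3$ gives $N\ge n/5184$. ∎

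*Remark 3.* Part (ii) places no condition on how steps are accepted, so it includes filter and nonmonotone rules. Part (i) counts segments only. Its long moves maximize a convex quadratic over a box, so it is an existence result and does not give an efficient algorithm.

## 6. Concluding Remarks

Without bounds, the cubic step decreases $f$ along its whole length. On a box, a dimension-free $O(\varepsilon^{-3/2})$ guarantee for the projected gradient requires steps that cross ridges, and no fixed multiple of $\Delta$ bounds the total height of those ridges.

We have not shown that the exponent $5/3$ is sharp. Projected gradient steps give an $\varepsilon$-path with zero climb and at most $2\Delta\varepsilon^{-2}$ steps, so the true exponent for paths with bounded climb lies in $[5/3,2]$. It is also open whether Theorem 2(i) extends to indefinite quadratics.
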